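# A Short Proof of Transfer Learning in the Hybrid-Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohen and Sheffet (2022) showed that any private learner in the curator-model yields a learner in the hybrid-model, even when the curator's data come from a different distribution than the general population, provided the $\chi^2$-divergence between the two is bounded. We give an elementary proof of their theorem, for the same algorithm. We cut the curator's sample into blocks and elect one point from each block. By Jensen's inequality, the elected points are an i.i.d. sample from nearly the target distribution. This removes the need for truncated weights, Bernstein's inequality and uniform convergence under importance weights. One short potential argument then covers both the private and the non-private algorithm. The proof also shows that a constant learning rate reduces the number of rounds from $\tilde O(\alpha^{-2})$ to $\tilde O(\alpha^{-1})$.

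## 1. Introduction

In the hybrid-model of differential privacy (DP), due to Avent et al. (2017), $n$ *curator-agents* hand their data to a trusted curator, while $N$ *local-agents* release only randomized messages. Those who volunteer their data need not resemble everyone else. Kohen and Sheffet (2022), henceforth KS, therefore draw the curator-agents from a source distribution $\mathsf S$ and the local-agents from a target distribution $\mathsf T$, and ask for a hypothesis of small loss on $\mathsf T$.

Their algorithm, *Subsample-Test-Reweigh*, trains on a weighted subsample of the curator's data and tests the result on local-agents. If the test fails, it increases the weights of the points with high loss and tries again. Their main result is that this is private and succeeds whenever $\chi^2(\mathsf T\|\mathsf S)$ is bounded (their Theorems 4.2 and 4.3, with Theorem 3.1 as the non-private version).

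Their proof truncates the importance weights, controls their sum from both sides by Bernstein's inequality, and applies the uniform convergence theorem of Cortes et al. (2010) for unbounded losses. It then invokes two regret theorems (Arora et al., 2012; Bun et al., 2020), each with its own divergence calculation. Privacy rests on a coupling lemma of Karwa and Vadhan (2018). Most of the work goes into showing that a weighted source sample behaves like a target sample, which suggests a question:

*Can we find an ordinary, unweighted target sample inside the source sample?*

**Our Contribution.** We can, up to a small error. Split the source sample into blocks of size about $6(\chi^2+1)/\alpha$, and in each block elect one point with probability proportional to its importance weight. The elected points are independent because the blocks are. Their number is fixed in advance, and a single display shows that their law is close to $\mathsf T$. The election takes place only in the analysis.

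A hypothesis that fails the test must then have large loss on the elected points. But reweighing does not allow any large set of points to suffer large average loss for long, so some test is passed.

Section 3 carries this out without privacy. Its only outside ingredient, beyond the inequalities of Jensen and Markov, is Sauer's lemma. Section 4 reuses the same argument for the private algorithm, and proves privacy by changing one draw at a time. Section 5 records the improved number of rounds. KS also discuss an agnostic variant informally. Appendix A covers it at their sample size, and is not used elsewhere.

### 1.1. Related Work

The algorithms and the theorems reproved here are due to KS, and we know of no other proof of them. The ingredients of our proof have the following sources.

Choosing one proposal in proportion to its weight is *sampling importance resampling* (Rubin, 1987). Agapiou et al. (2017, Theorem 2.1) bound the bias and mean square error of the associated estimator. The Jensen computation that we use is known in the Monte Carlo literature; see Zhu et al. (2026, Appendix F). Finding target samples among source samples as a proof device is familiar from smoothed online learning (Haghtalab et al., 2021). The closest work in this direction is by Block and Polyanskiy (2023), who use truncated rejection sampling under bounded $f$-divergence and apply it to uniform mean estimation.

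Our symmetrization is the classical one (Vapnik and Chervonenkis, 1971; Haussler, 1992), written with exponential moments as in Catoni (2004). Our potential argument is a form of the "be the leader" argument (Kalai and Vempala, 2005). Capped weights were used for boosting by Barak et al. (2009), and their low sensitivity was shown by Hsu et al. (2014) and Bun et al. (2020). What is new here is the use of block resampling to analyze Subsample-Test-Reweigh, and the short proof and round bound that result.

## 2. Preliminaries

**PAC- and SQ-Learning.** Fix a domain $\mathcal X$, a labeling function $\ell$, a class $\mathcal H$ and a loss $\mathrm L$ with values in $[0,1]$. Write
$$f_h(x)=\mathrm L(h(x),\ell(x)),\qquad \operatorname{err}_P(h)=\mathbb E_{x\sim P}[f_h(x)].$$
We identify a distribution on $[n]$ with the distribution it induces on a sample $x_1,\dots,x_n$.

Let $d\ge1$ bound the pseudo-dimension of $\{f_h\}$, that is, the VC-dimension of the sets $\{(x,r):r<f_h(x)\}$. This is the dimension in the theorem of Cortes et al. that KS apply, and for binary classification it is the VC-dimension of $\mathcal H$. By Sauer's lemma (Sauer, 1972), these sets induce at most $(es/d)^d$ patterns on any $s\ge d$ points. As usual, suprema over $\mathcal H$ are assumed measurable.

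As in KS, we are given a learner $\mathcal M$ with the following guarantee. On $m(\alpha,\beta)$ labeled i.i.d. examples from any distribution $\mu$, it returns $h\in\mathcal H$ with
$$\Pr[\operatorname{err}_\mu(h)\le\alpha]\ge1-\beta. \tag{1}$$
An $\mathsf{SQ}_\tau$-oracle for $\mathsf T$, queried on $f_h$, returns $\operatorname{err}_{\mathsf T}(h)$ up to $\pm\tau$.

**Differential Privacy.** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. We take $\epsilon,\delta\in(0,1)$, the standard range for the Gaussian calibration that KS use. We need two textbook facts (Dwork and Roth, 2014, Theorems A.1 and 3.20).

- *Gaussian mechanism.* For $y\in[0,1]$, releasing $RR_{\epsilon,\delta}(y)\sim\mathcal N(y,\sigma^2)$ with $\sigma^2=2\ln(2/\delta)/\epsilon^2$ is $(\epsilon,\delta)$-DP.
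- *Advanced composition.* For any $\delta'>0$, an adaptive composition of $T$ mechanisms, each $(\epsilon_1,\delta_1)$-DP, is $\big(\epsilon_1\sqrt{2T\ln(1/\delta')}+T\epsilon_1(e^{\epsilon_1}-1),\ T\delta_1+\delta'\big)$-DP.

**Divergence and Parameters.** Let $w=d\mathsf T/d\mathsf S$ and $C=\chi^2(\mathsf T\|\mathsf S)+1$, so that $\mathbb E_{\mathsf S}[w]=1$ and $\mathbb E_{\mathsf S}[w^2]=C$. Throughout, $0<\alpha,\beta<1/8$ and
$$\kappa=\frac{\alpha}{8C},\qquad n_0=\frac{800\,C}{\alpha^2}\Big(d\ln\frac{200}{\alpha}+\ln\frac1\beta\Big).$$
KS require the larger sample size
$$n_{\rm KS}=\frac{800\,C\log(1/\alpha)}{\alpha^2}\Big(d\log\frac{400d}{\alpha^3}+\log\frac8\beta\Big).$$
A distribution $q$ on $[n]$ is *$\kappa$-dense* if $q_i\le1/(\kappa n)$ for all $i$.

## 3. The Non-Private Reduction

We write the algorithm with a cap $\theta$ on the sampling probabilities, so that one analysis serves both sections. With $\theta=1$ the cap has no effect and $\mu^t\propto v^t$.

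> **Algorithm 1: Subsample-Test-Reweigh (KS).**
>
> *Parameters:* cap $\theta=1$, rate $\eta=\alpha/8$, and an integer $T\ge32\log_2(1/\kappa)/\alpha^2$.
>
> Draw labeled points $x_1,\dots,x_n$ i.i.d. from $\mathsf S$, and set $v_i^1=1$ for all $i$. For $t=1,\dots,T$:
>
> 1. Set $\mu_i^t=\min\{c_tv_i^t,\theta\}$, where $c_t>0$ is the least number for which these sum to $1$.
> 2. Run $\mathcal M$ on $m(\alpha,\beta/T)$ i.i.d. draws from $\mu^t$, obtaining $h^t$.
> 3. Get an estimate $a^t$ of $\operatorname{err}_{\mathsf T}(h^t)$ from $\mathsf{SQ}_\tau$. If $a^t\le2\alpha+\tau$, return $h^t$.
> 4. Set $v_i^{t+1}=v_i^t\exp(\eta f_{h^t}(x_i))$ for all $i$.

KS multiply the weights by a further common factor $e^{-\eta}$ in each round, which $c_t$ absorbs. The only property of $\eta$ and $T$ that we use is
$$e^\eta+\frac{\ln(1/\kappa)}{\eta\alpha T}\le\frac54. \tag{2}$$
It holds because the left side is at most $e^{1/64}+(\ln2)/4<1.19$.

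**Theorem 3.1.** *If $n\ge n_0$, then with probability at least $1-2\beta$ Algorithm 1 returns a hypothesis $h$ with $\operatorname{err}_{\mathsf T}(h)\le2\alpha+2\tau$.*

The theorem follows from one lemma about the sample and one deterministic lemma about the weights.

**Lemma 3.2.** *If $n\ge n_0$, then with probability at least $1-\beta$ there is a $\kappa$-dense distribution $q$ on the sample such that*
$$\operatorname{err}_q(h)\ge\tfrac34\operatorname{err}_{\mathsf T}(h)-\tfrac\alpha4\qquad\text{for all }h\in\mathcal H.$$

**Lemma 3.3.** *Let $\theta\ge1/(\kappa n)$ and $\eta>0$. For any $h^1,\dots,h^T$, define $\mu^t$ by steps 1 and 4. Then every $\kappa$-dense $q$ satisfies*
$$\sum_{t=1}^T\operatorname{err}_q(h^t)\le e^\eta\sum_{t=1}^T\operatorname{err}_{\mu^t}(h^t)+\frac{\ln(1/\kappa)}{\eta}.$$

*Proof of Theorem 3.1.* With probability at least $1-2\beta$, the distribution $q$ of Lemma 3.2 exists and $\operatorname{err}_{\mu^t}(h^t)\le\alpha$ in every round executed.

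Suppose all $T$ tests fail. Then $\operatorname{err}_{\mathsf T}(h^t)>2\alpha$, and hence $\operatorname{err}_q(h^t)>5\alpha/4$, for every $t$. By Lemma 3.3 and (2), the average of the numbers $\operatorname{err}_q(h^t)$ is at most $5\alpha/4$, a contradiction. So some $h^t$ is returned, and $\operatorname{err}_{\mathsf T}(h^t)\le a^t+\tau\le2\alpha+2\tau$. ∎

*Proof of Lemma 3.2.* Let $b=\lceil6C/\alpha\rceil$ and $k=\lceil\kappa n\rceil$. Both rounded numbers exceed $48$, so $bk\le(49/48)^2\cdot\frac34n<n$. We may therefore fix $k$ disjoint blocks of $b$ indices each.

Independently in each block, elect one index $i$ with probability proportional to $w(x_i)$, or uniformly if all weights in the block vanish. Let $q$ be uniform on the $k$ elected indices. It is $\kappa$-dense, and the elected points $z_1,\dots,z_k$ are i.i.d. from some distribution $P$.

*Step 1: from $\mathsf T$ to $P$.* Consider a block $x_1,\dots,x_b$, write $w_i=w(x_i)$, and read $0/0$ as $0$. For every $h$,
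$$
\operatorname{err}_P(h)\ \ge\ b\,\mathbb E\Big[\frac{w_1f_h(x_1)}{w_1+\dots+w_b}\Big]\ \ge\ \mathbb E_{\mathsf S}\Big[\frac{bw}{w+b}\,f_h\Big]\ \ge\ \mathbb E_{\mathsf S}\Big[wf_h-\frac{w^2}{b}\Big]\ =\ \operatorname{err}_{\mathsf T}(h)-\frac Cb. \tag{3}
$$
The first inequality is by symmetry. The second is Jensen's inequality given $x_1$, since $\mathbb E[w_2+\dots+w_b]\le b$. The third uses $\frac{bw}{w+b}=w-\frac{w^2}{w+b}$ and $0\le f_h\le1$. Note that $C/b\le\alpha/6$.

*Step 2: from $P$ to $q$.* What remains is the usual VC bound for an i.i.d. sample, which we prove for completeness. Let
$$Z=k\sup_h\Big(\tfrac18\operatorname{err}_P(h)-\tfrac16\operatorname{err}_q(h)\Big).$$
Independently draw $z_1',\dots,z_k'\sim P$ and uniform $r_j,r_j'\in[0,1]$. Put $A_j(h)=\mathbf 1[r_j<f_h(z_j)]$ and $A_j'(h)=\mathbf 1[r_j'<f_h(z_j')]$. Given $z_1,\dots,z_k$, these bits have means $f_h(z_j)$ and $\operatorname{err}_P(h)$. So Jensen's inequality gives
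$$\mathbb E[e^Z]\le\mathbb E\Big[\max_h\prod_{j=1}^k\exp\big(\tfrac18A_j'(h)-\tfrac16A_j(h)\big)\Big].$$

The right side is unchanged if, for each $j$, a fair coin decides whether to swap $(z_j,r_j)$ with $(z_j',r_j')$. Fix these $2k$ pairs and average over the coins. By Sauer's lemma the bits form at most $(2ek/d)^d$ patterns. For a fixed pattern the $k$ factors are independent, and each has mean $1$, $e^{-1/24}$ or $\frac12(e^{1/8}+e^{-1/6})$. None of these exceeds $1$. Bounding the maximum by the sum over patterns gives $\mathbb E[e^Z]\le(2ek/d)^d$.

By Markov's inequality, with probability at least $1-\beta$,
$$Z\le d\ln\frac{2ek}{d}+\ln\frac1\beta\le\frac{\alpha k}{100}+d\ln\frac{200}\alpha+\ln\frac1\beta\le\frac{\alpha k}{50}.$$
Here we used $\ln(ex)\le x$ at $x=\alpha k/(100d)$, and then $k\ge\kappa n_0$. On this event $\operatorname{err}_q(h)\ge\frac34\operatorname{err}_P(h)-\frac\alpha8$ for all $h$. Combining this with (3) proves the lemma. ∎

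*Proof of Lemma 3.3.* For a distribution $p$ on $[n]$ with all $p_i\le\theta$, let
$$F_t(p)=\sum_ip_i\ln(v_i^t/p_i),\qquad t=1,\dots,T+1.$$
Then $\mu^t$ maximizes $F_t$. Indeed, $y\mapsto y\ln(c_tv_i^t/y)+y$ has derivative $\ln(c_tv_i^t/y)$, so its maximum on $[0,\theta]$ is at $\mu_i^t$. Summing these functions at $y=p_i$ gives $F_t(p)+\ln c_t+1$.

Since $v^t\le v^{t+1}\le e^\eta v^t$ coordinatewise, we have $c_{t+1}\le c_t$ and hence $\mu^{t+1}\le e^\eta\mu^t$. Therefore
$$F_{t+1}(\mu^{t+1})=F_t(\mu^{t+1})+\eta\operatorname{err}_{\mu^{t+1}}(h^t)\le F_t(\mu^t)+\eta e^\eta\operatorname{err}_{\mu^t}(h^t).$$
Now $F_1(\mu^1)=\ln n$, and $q_i\le1/(\kappa n)\le\theta$ for all $i$. So
$$\ln(\kappa n)+\eta\sum_t\operatorname{err}_q(h^t)\le F_{T+1}(q)\le F_{T+1}(\mu^{T+1})\le\ln n+\eta e^\eta\sum_t\operatorname{err}_{\mu^t}(h^t).\qquad∎$$

## 4. The Private Reduction

In the hybrid-model the learner is private, with sample complexity $m(\alpha,\beta,\epsilon,\delta)$, and the local-agents play the role of the oracle. We also lower the cap to $\theta=1/(\kappa n)$, which makes step 1 exactly the normalized projection $\Pi_\kappa$ of KS.

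The cap limits the influence of any one record, as the next claim shows. KS derive a version of it from Karwa and Vadhan (2018) and Bun et al. (2020). We prove it directly.

**Claim 4.1.** *Let $\mathcal M$ be $(1,\delta_0)$-DP on $m$ records, and fix $h^1,\dots,h^{t-1}$. Then running $\mathcal M$ on $m$ i.i.d. draws from $\mu^t$ is $(2\theta m,\ e^{2\theta m}\theta m\delta_0)$-DP as a function of the curator's dataset.*

*Proof.* Take two datasets that differ only at index $i^*$. Let $\mu,\mu'$ be their distributions from step 1, with constants $c,c'$, and let $\nu,\nu'$ be the laws of one drawn record. The weights $v_i^t$ agree for $i\ne i^*$. If $c\le c'$, then $\mu_i\le\mu_i'$ for all such $i$, so $\nu$ and $\nu'$ share mass at least $1-\mu_{i^*}\ge1-\theta$. The case $c'\le c$ is symmetric. Thus $\mathrm{TV}(\nu,\nu')\le\theta$.

Fix an output event. Let $p_j$ be its probability when the first $j$ draws come from $\nu$ and the others from $\nu'$. Let $g(z)$ be the same probability with the $j$-th draw set to the record $z$. The privacy of $\mathcal M$ gives $\max g\le e\min g+\delta_0$, where $z$ ranges over the records of both datasets. Since $\min g\le p_{j-1}$ and $e-1<2$,
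$$p_j-p_{j-1}=\mathbb E_\nu[g]-\mathbb E_{\nu'}[g]\le\theta(\max g-\min g)\le\theta(2p_{j-1}+\delta_0).$$
Iterating gives $p_m\le e^{2\theta m}(p_0+\theta m\delta_0)$. ∎

> **Algorithm 2: Private Subsample-Test-Reweigh (KS).** Run Algorithm 1 with the following changes.
>
> - Take $\theta=1/(\kappa n)$, $\tau=\alpha$ and $T=\lceil128\log_2(1/\kappa)/\alpha^2\rceil$.
> - In step 2, use a $(1,\delta_0)$-DP learner on $m=m(\alpha,\beta/T,1,\delta_0)$ draws, where $\delta_0=\delta/(\epsilon\sqrt{2T})$.
> - In step 3, let $a^t$ be the average of $RR_{\epsilon,\delta}(f_{h^t}(x))$ over a fresh batch of $N_0=\big\lceil5\ln(2/\delta)\ln(8T/\beta)/(\epsilon^2\alpha^2)\big\rceil$ local-agents $x\sim\mathsf T$.

KS write $4$ in place of $5$ in $N_0$, and their theorem gives $N$ up to a constant factor. We use $5$ to cover the sampling error as well as the Gaussian noise.

**Theorem 4.2.** *If $n\ge\dfrac{m\sqrt{288\,T\ln(2/\delta)}}{\epsilon\kappa}$, then Algorithm 2 is $(\epsilon,\delta)$-DP for every local-agent and every curator-agent.*

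*Proof.* A local-agent sends at most one message, through the Gaussian mechanism.

The transcript depends on the curator's data only through the hypotheses $h^t$. Put $\lambda=\ln(2/\delta)>\ln2$. By assumption $\theta m\le\epsilon/\sqrt{288T\lambda}$, so Claim 4.1 makes each round $(\epsilon_1,\delta_1)$-DP with
$$\epsilon_1=\frac{\epsilon}{\sqrt{72T\lambda}}\le1,\qquad\delta_1=\frac{e\delta}{24T\sqrt\lambda}\le\frac\delta{2T}.$$
Apply advanced composition with $\delta'=\delta/2$, using $e^{\epsilon_1}-1\le2\epsilon_1$. The resulting parameters are at most $\frac\epsilon6+\frac{\epsilon^2}{36\lambda}\le\epsilon$ and $\delta$. ∎

**Theorem 4.3.** *With $n\ge n_0$ curator-agents and $N=N_0T=\tilde O(\epsilon^{-2}\alpha^{-4})$ local-agents, Algorithm 2 returns a hypothesis $h$ with $\operatorname{err}_{\mathsf T}(h)\le4\alpha$ with probability at least $1-3\beta$.*

*Proof.* Given $h^t$, the replies in round $t$ are independent with mean $\operatorname{err}_{\mathsf T}(h^t)$. By Hoeffding's lemma each is sub-Gaussian with variance proxy $\sigma^2+\frac14\le\frac54\sigma^2$. Hence
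$$\Pr\big[|a^t-\operatorname{err}_{\mathsf T}(h^t)|>\alpha\big]\le2\exp\Big(-\frac{2N_0\alpha^2}{5\sigma^2}\Big)\le\frac\beta T.$$
So, except with probability $\beta$, every $a^t$ is a valid $\mathsf{SQ}_\alpha$ answer. Lemma 3.3 allows the cap $1/(\kappa n)$, so the proof of Theorem 3.1 applies with $\tau=\alpha$. ∎

Since $n_0\le n_{\rm KS}$, this proves the theorems of KS. In particular it gives their bound $4\alpha+\alpha_{\mathcal H}$, where $\alpha_{\mathcal H}=\min_h\operatorname{err}_{\mathsf T}(h)\ge0$.

## 5. On Reducing the Number of Rounds

KS ask how the sample complexity of the reduction might be lowered, and exhibit particular instances that need few rounds. Our utility proof uses $\eta$ and $T$ only through (2), and our privacy proof holds for all $\eta$ and $T$. Since $e^{1/10}+\frac18<\frac54$, we get a saving for every learner that satisfies (1).

**Corollary 5.1.** *Theorems 3.1, 4.2 and 4.3 also hold with $\eta=1/10$ and $T=\lceil80\ln(1/\kappa)/\alpha\rceil$. In the hybrid-model it then suffices to have*
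$$n=\tilde O\Big(\frac{Cd}{\alpha^2}+\frac{Cm}{\epsilon\alpha^{3/2}}\Big)\qquad\text{and}\qquad N=\tilde O\Big(\frac1{\epsilon^2\alpha^3}\Big).$$

With the original parameters, the two terms involving $\epsilon$ are $Cm/(\epsilon\alpha^2)$ and $1/(\epsilon^2\alpha^4)$.

**Open Problems.** We do not know whether these exponents are optimal for a black-box reduction. Nor do we know whether $\tilde O(1/\alpha)$ rounds suffice when the learner's loss is much larger than $\alpha$, as it may be in Appendix A.

## Appendix A. The Agnostic Variant

KS prove their theorems under (1). They remark that the algorithm can also be run for as long as the learner attains loss $\alpha_{\mathcal H}+\alpha$ on $\mu^t$. The next theorem, with $\gamma=\alpha_{\mathcal H}$, covers this case. Let
$$n_1=\frac{1248\,C}{\alpha^2}\Big(d\ln\frac{1200}\alpha+\ln\frac3\beta\Big),$$
and note that $n_0\le n_1\le n_{\rm KS}$.

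**Theorem A.1.** *Let $\gamma\ge0$ and $n\ge n_1$, and raise the test threshold of Algorithms 1 and 2 by $\gamma$. In place of (1), assume that with probability at least $1-\beta$ every round executed has $\operatorname{err}_{\mu^t}(h^t)\le\gamma+\alpha$. Then Theorems 3.1 and 4.3 hold with $\gamma$ added to the error bounds, and Theorem 4.2 is unchanged.*

We use the same blocks, but keep the election probabilities instead of holding the election. In place of Sauer's lemma we use Haussler's bound (1995, Corollary 3): for any distribution $Q$ and $\rho\in(0,1)$, the class $\{f_h\}$ contains a $\rho$-cover in $L_1(Q)$ of size at most $e(d+1)(2e/\rho)^d$.

**Lemma A.2.** *Let $q$ give each block mass $1/k$, divided according to the election probabilities. Then $q$ is $\kappa$-dense. If $n\ge n_1$, then with probability at least $1-\beta$, every $h$ satisfies $\operatorname{err}_q(h)\ge\operatorname{err}_{\mathsf T}(h)-2\alpha/3$.*

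*Proof of Theorem A.1.* Argue as before, with Lemma A.2 in place of Lemma 3.2. If all tests fail, then $\operatorname{err}_q(h^t)>\gamma+4\alpha/3$ for every $t$. Since losses are at most $1$ and $\eta=\alpha/8$, Lemma 3.3 bounds the average of these numbers by
$$\gamma+\alpha+(e^\eta-1)+\frac{\alpha\ln2}{4}\le\gamma+1.31\alpha,$$
a contradiction. The privacy proof does not involve the threshold. ∎

*Proof of Lemma A.2.* Density holds because $q_i\le1/k$. For a block $x_1,\dots,x_b$, let $Y(h)\in[-1,1]$ be $\operatorname{err}_{\mathsf T}(h)$ minus the average of $f_h$ under the block's election probabilities. By (3), $\mathbb E[Y]\le C/b$. With $\bar w=\frac1b\sum_iw_i$,
$$Y=\frac1b\sum_iw_i\big(\operatorname{err}_{\mathsf T}(h)-f_h(x_i)\big)+Y(1-\bar w).$$
Both the first term and $1-\bar w$ are averages of $b$ independent centered variables of variance at most $C$. Hence $\mathbb E[Y^2]\le4C/b$, as in Agapiou et al. (2017), and so $\mathbb E[Y+Y^2/2]\le\alpha/2$.

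For $y,y'\in[-1,1]$ put $\varphi(y,y')=(y-y'-y'^2/2)/13$ and $s=y^2+y'^2$. Then $\varphi(y,y')+\varphi(y',y)=-s/26$. By Cauchy–Schwarz, $\varphi(y,y')^2\le(|y|+\frac32|y'|)^2/169\le s/52$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\tfrac12\big(e^{\varphi(y,y')}+e^{\varphi(y',y)}\big)\le1. \tag{4}$$

Let $Y_1,\dots,Y_k$ be the variables of the $k$ blocks, so that $\sum_jY_j(h)=k(\operatorname{err}_{\mathsf T}(h)-\operatorname{err}_q(h))$. Define $Y_j'$ and $q'$ likewise from $k$ fresh blocks. Set
$$Z=\frac k{13}\sup_h\Big(\operatorname{err}_{\mathsf T}(h)-\operatorname{err}_q(h)-\frac\alpha2\Big).$$
Jensen's inequality and the bound on $\mathbb E[Y+Y^2/2]$ give
$$\mathbb E[e^Z]\le\mathbb E\Big[\sup_h\exp\sum_j\varphi\big(Y_j(h),Y_j'(h)\big)\Big].$$

Fix the $2k$ blocks and swap each pair by a fair coin. The distribution $Q=(q+q'+\mathsf T)/3$ does not depend on the coins. Take an $(\alpha/108)$-cover in $L_1(Q)$ of size at most $e(d+1)(216e/\alpha)^d\le3(1200/\alpha)^d$.

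The function $\varphi$ is $\frac1{13}$-Lipschitz in $y$ and $\frac2{13}$-Lipschitz in $y'$. So replacing $f_h$ by its nearest element $f_{\tilde h}$ of the cover, with $\Delta=|f_h-f_{\tilde h}|$, changes the exponent by at most
$$\frac k{13}\big(3\,\mathbb E_{\mathsf T}[\Delta]+\mathbb E_q[\Delta]+2\,\mathbb E_{q'}[\Delta]\big)\le\frac{9k}{13}\,\mathbb E_Q[\Delta]\le\frac{\alpha k}{156}.$$
Summing over the cover and applying (4) to each coin gives $\mathbb E[e^Z]\le3(1200/\alpha)^de^{\alpha k/156}$. By Markov's inequality and $k\ge\kappa n_1$, we have $Z\le\alpha k/78$ with probability at least $1-\beta$. On this event $\operatorname{err}_{\mathsf T}(h)-\operatorname{err}_q(h)\le\frac\alpha2+\frac\alpha6=\frac{2\alpha}3$ for all $h$. ∎
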